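# A Counting Proof of the Inequality of Cover and Hart

Claude

*Autonomous unpublished manuscript*

*Abstract*—Stone and Devroye showed that, for every distribution on $\mathbb R^d\times\{0,1\}$, the probability of error of the nearest neighbor rule tends to $2E\{\eta(X)(1-\eta(X))\}\le 2R^*(1-R^*)$. We obtain this from one count. The nearest neighbor balls that cause trouble all meet a small finite set, and no point lies in more than $3^d$ of them. The proof uses neither differentiation of measures, nor Stone's inequality, nor approximation by continuous functions. It does not even use the convergence of the nearest neighbor to $X$.

The same two observations give Devroye's theorems on the conditional probability of error. All results hold for every norm.

*Index Terms*—Bayes risk, distance ties, inequality of Cover and Hart, nearest neighbor rule, packing.

## I. Introduction

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent pairs with a common, arbitrary distribution on $\mathbb R^d\times\{0,1\}$, and fix a norm on $\mathbb R^d$. Every $X_j$ that minimizes $\|X_j-X\|$ over $1\le j\le n$ is called a *nearest neighbor* of $X$. The nearest neighbor rule selects one of them, $X_{(1)}$, and guesses its label $\theta_{(1)}$. The selected index may be the smallest one, or any other Borel function of $X,X_1,\dots,X_n$.

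Write $\mu$ for the law of $X$ and $D_n$ for the data $(X_1,\theta_1,\dots,X_n,\theta_n)$. Let $\eta:\mathbb R^d\to[0,1]$ be a Borel version of $P\{\theta=1\mid X=x\}$, and put
$$L_{n1}=P\{\theta_{(1)}\ne\theta\mid D_n\},\qquad R^*=E\{\min(\eta(X),1-\eta(X))\}.$$

Cover and Hart [4] found the limit of $E\{L_{n1}\}$ under continuity assumptions. Devroye [5] gave two proofs that these can be dropped. The first, extended in [2], rests on the Lebesgue–Besicovitch differentiation theorem. The second, due essentially to Stone [15], is the textbook proof [6, Ch. 5] and the simplest that we know of. Its scheme is also followed in [1], [3], and [8]. It has three stages:

1. Show that $X$ lies in the support of $\mu$ almost surely and deduce $X_{(1)}\to X$. This settles continuous $\eta$.
2. Approximate a general $\eta$ by a continuous function, using density in $L^1(\mu)$ or Lusin's theorem.
3. Control the error by Stone's inequality $E|f(X_{(1)})|\le\alpha(d)E|f(X)|$, which is proved by a covering with cones and an exchange of variables.

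In Section II a single deterministic inequality, (1) below, replaces the three stages. The only fact about $\mu$ that it needs is inner regularity: a Borel set has compact subsets of measure arbitrarily close to its own. The later sections treat the conditional probability of error and are not needed for Theorem 1.

## II. The Basic Theorem

**Theorem 1** ([5], [15]): For every distribution of $(X,\theta)$,
$$E\{L_{n1}\}\to 2E\{\eta(X)(1-\eta(X))\}\le 2R^*(1-R^*).$$

We begin with a classical packing bound.

**Lemma 1:** If closed balls with centers $x_i$ and radii $r_i>0$ satisfy $\|x_i-x_j\|\ge\max(r_i,r_j)$ for $i\neq j$, then no point lies in more than $3^d$ of them.

*Proof:* Take the point to be $0$ and keep only the balls containing it. Put $u_i=x_i/\|x_i\|$, or $u_i=0$ if $x_i=0$, which happens at most once. If $i\ne j$ and $0<\|x_i\|\le\|x_j\|$, then
$$\|x_j\|\le r_j\le\|x_i-x_j\|\le\|x_i\|\,\|u_i-u_j\|+\|x_j\|-\|x_i\|.$$
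Hence the $u_i$ are at least $1$ apart. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Compare volumes. ∎

A *coloring* is a partition of $\mathbb R^d$ into countably many Borel sets, called colors.

**Lemma 2:** For every coloring,
$$p_n=P\{\text{some nearest neighbor of }X\text{ differs from }X\text{ in color}\}\to0.$$

*Proof:* Fix $\epsilon>0$. Choose compact subsets of finitely many colors whose union $K$ has $\mu(K^c)<\epsilon$. By compactness, there is a $\delta>0$ such that points of $K$ of different colors are at least $\delta$ apart, and there is a finite set $T$ that comes within $\delta$ of every point of $K$.

Put $X_0=X$. For $0\le i\le n$, let $B_i$ be the closed ball with center $X_i$ and radius $r_i=\min\{\|X_i-X_j\|:0\le j\le n,\ j\ne i\}$. Call $i$ *bad* if $B_i$ contains an $X_j$, $0\le j\le n$, whose color differs from that of $X_i$. In that case $r_i>0$, and $B_i$ meets the set
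$$S=T\cup\big(\{X_0,\dots,X_n\}\setminus K\big).$$
Indeed, if $X_i$ or $X_j$ is outside $K$, that point belongs to $S$. If both are in $K$, then $r_i\ge\delta$, so $B_i$ meets $T$. By Lemma 1,
$$\#\{\text{bad indices}\}\le3^d\,\#S.\tag{1}$$
By symmetry, each index is bad with probability $p_n$. Taking expectations in (1) gives
$$p_n\le3^d\Big(\frac{\#T}{n+1}+\epsilon\Big).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 1:* Color $x$ by $\lfloor\eta(x)/\epsilon\rfloor$. Then $E|\eta(X_{(1)})-\eta(X)|\le\epsilon+p_n$, so this expectation tends to $0$. Given $X,X_1,\dots,X_n$, the labels are independent, and the rule errs with probability
$$\rho=\eta(X)(1-\eta(X_{(1)}))+(1-\eta(X))\,\eta(X_{(1)}).\tag{2}$$
Thus $E\{L_{n1}\}=E\{\rho\}$, and
$$E\big|\rho-2\eta(X)(1-\eta(X))\big|\le E|\eta(X_{(1)})-\eta(X)|\to0.\tag{3}$$
Finally, with $M=\min(\eta(X),1-\eta(X))$, the limit equals $2E\{M\}-2E\{M^2\}\le2R^*-2(R^*)^2$. ∎

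*Remark 1:* Ties need no attention, because badness refers to all nearest neighbors at once. Atoms need none, because a repeated point is never bad.

*Remark 2:* The ingredients have a history. Lemma 1 is a form of the weak Besicovitch covering property [13], and the bounded overlap of nearest neighbor balls is used in [11]. The use of symmetry is Stone's [15]. Long nearest neighbor distances are counted by a covering argument in [10]. The closest proofs to ours are those of [1] and [3, Sec. 3], which also discard the complement of a compact set, within the three-stage scheme above. The step that we have not found elsewhere is to pierce all bad balls with one set $S$. This lets Lemma 1 dispose of distant neighbors and exceptional neighbors together.

*Remark 3:* Some geometric input is unavoidable. Pestov [12] proved that, in a complete separable metric space, the asymptotic error is at most $2R^*$ for all distributions only if the space is sigma-finite dimensional in the sense of Nagata. Here all the geometry is in Lemma 1.

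*Remark 4:* The differentiation proof also gives convergence of the error at $\mu$-almost every fixed $x$ [5, Remark 1]. That by-product is not part of Theorem 1, and we do not derive it.

## III. The Conditional Probability of Error

Atoms can keep $L_{n1}$ random in the limit [5]. If $X$ is constant and the smallest index is selected, the rule always answers $\theta_1$. There is no other obstruction.

**Theorem 2** ([5]): For nonatomic $\mu$, $L_{n1}\to2E\{\eta(X)(1-\eta(X))\}$ in probability.

*Note:* The earlier results of Wagner [16] and Fritz [7] assume that $\eta$ is continuous almost everywhere. Fritz obtains almost sure convergence in that case.

For general $\mu$, follow Stone [15] and let $\hat\theta$ be the majority label among all nearest neighbors of $X$. A tied vote is settled by any Borel function of $X$ and $D_n$. Let $L_n=P\{\hat\theta\ne\theta\mid D_n\}$, let $A$ be the countable set of atoms of $\mu$, and put
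$$R^*(A)=\int_A\min(\eta,1-\eta)\,d\mu,\qquad L(A^c)=\int_{A^c}2\eta(1-\eta)\,d\mu.$$

**Theorem 3** ([5]): For every distribution of $(X,\theta)$, $L_n\to R^*(A)+L(A^c)$ in probability, and $E\{L_n\}$ has the same limit.

*Remark 5:* A nonatomic $\mu$ can produce ties with positive probability. For example, spread $\mu$ uniformly over the unit circles of two orthogonal planes in Euclidean $\mathbb R^4$. Every point of one circle is at distance $\sqrt2$ from every point of the other. So $\hat\theta$ and $\theta_{(1)}$ may differ, and we prove Theorem 2 directly.

## IV. Lemmas for Theorems 2 and 3

Two more lemmas are needed. Each comes from Lemma 2 with a suitable coloring. They are proved in the Appendix, followed by the theorems.

**Lemma 3:** $Z_n=P\{\theta_{(1)}\ne\theta,\ X\notin A\mid D_n\}$ tends to $L(A^c)$ in mean square.

Here the colors are small cubes. The second moment is computed with two independent test points, a familiar device (see, e.g., [14]).

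**Lemma 4:** Let $F_n$ be the event that $X\notin A$ and at least two indices $j\le n$ give nearest neighbors of $X$. Then $P\{F_n\}\to0$.

This is Lemma 3 of [5], where it is approached through differentiation of measures. We use Lemma 1 instead, to find colors within which ties have probability zero. The chain of spheres in our proof resembles those used by Hochman [9] to bound the mass on boundaries of balls.

## Appendix

*Proof of Lemma 3:* Put $W=\rho I_{[X\notin A]}$, with $\rho$ as in (2), and $h=2\eta(1-\eta)I_{A^c}$. By (3), $E|W-h(X)|\to0$. Hence $E\{Z_n\}=E\{W\}\to L(A^c)$, and it suffices to show that $\limsup E\{Z_n^2\}\le L(A^c)^2$.

Let $(X',\theta')$ be a further independent copy of $(X,\theta)$, and define $W'$ from $X'$ and the same data. Then $E\{Z_n^2\}$ is the probability that $X$ and $X'$ are both outside $A$ and both misclassified. Let $G_n$ be the event that $X\notin A$ and the rule selects the same index for $X$ and $X'$. When the selected indices differ, the two errors involve disjoint pairs of labels, so they are independent given $X,X',X_1,\dots,X_n$. Therefore
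$$E\{Z_n^2\}\le E\{WW'\}+P\{G_n\}.$$
Since $W$, $W'$, and $h$ take values in $[0,1]$, the first term tends to $E\{h(X)h(X')\}=L(A^c)^2$.

For the second term, color $\mathbb R^d$ by the half-open dyadic cubes of side $2^{-k}$. On $G_n$, either $X$ and $X'$ share a cube, or one of them differs in color from their common neighbor. By Lemma 2,
$$\limsup_{n\to\infty}P\{G_n\}\le P\{X\notin A,\ X\text{ and }X'\text{ share a cube}\}.$$
As $k\to\infty$, the right side decreases to $P\{X\notin A,\ X'=X\}=0$. ∎

*Proof of Lemma 4:* Call a Borel set $C$ *tie-free* if $\mu(C)>0$ and
$$\mu\{y\in C:\|y-x\|=r\}=0\qquad\text{for all }x\in C,\ r\ge0.$$
We claim that every Borel set $H_1\subseteq A^c$ of positive measure has a tie-free subset.

Suppose not. We construct Borel sets $H_1\supseteq H_2\supseteq\cdots$ of positive measure. Since $H_k$ is not tie-free, some sphere with center $x_k\in H_k$ and radius $r_k$ meets $H_k$ in a set of positive measure. We have $r_k>0$ because $x_k$ is not an atom. Let $H_{k+1}$ be a Borel subset of this intersection with positive measure and diameter at most $r_k$. For $k<l$, both $x_l$ and $x_{l+1}$ lie in $H_{k+1}$, so
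$$\|x_k-x_l\|=r_k\ge\|x_l-x_{l+1}\|=r_l.$$
Thus the closed balls with centers $x_1,\dots,x_m$ and radii $r_1,\dots,r_m$ satisfy the hypothesis of Lemma 1, and all contain $x_{m+1}$. For $m>3^d$ this is impossible, which proves the claim.

Take a maximal family of disjoint tie-free subsets of $A^c$. It is countable because its members have positive measure. By the claim, it covers $A^c$ up to a null set. Use its members as colors, and give the rest of $\mathbb R^d$ one more color.

For a member $C$ and indices $i\ne j$, conditioning on $X$ and $X_i$ shows that
$$P\{X\in C,\ X_j\in C,\ \|X_j-X\|=\|X_i-X\|\}=0.$$
So, almost surely on $F_n$, some nearest neighbor of $X$ differs from $X$ in color. By Lemma 2, $P\{F_n\}\le p_n\to0$. ∎

*Proof of Theorem 2:* If $A$ is empty, then $L_{n1}=Z_n$, and Lemma 3 applies. ∎

*Proof of Theorem 3:* For $x\in A$, let $e_n(x)$ equal $\eta(x)$ if the vote at $x$ returns $0$, and $1-\eta(x)$ otherwise. Then
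$$L_n=\sum_{x\in A}\mu(\{x\})\,e_n(x)+P\{\hat\theta\ne\theta,\ X\notin A\mid D_n\}.\tag{4}$$

Fix $x\in A$. Almost surely, the nearest neighbors of $x$ are eventually the $X_i$ equal to $x$, and by the strong law of large numbers the proportion of ones among their labels tends to $\eta(x)$. Hence $e_n(x)\to\min(\eta(x),1-\eta(x))$ almost surely. (If $\eta(x)=1/2$, then $e_n(x)=1/2$ whatever the vote.) By dominated convergence, the sum in (4) tends to $R^*(A)$ almost surely.

When the nearest neighbor has a unique index, $\hat\theta=\theta_{(1)}$. So the last term of (4) differs from $Z_n$ by at most $P\{F_n\mid D_n\}$, and by Lemmas 3 and 4 it tends to $L(A^c)$ in probability. Since $0\le L_n\le1$, the expectations converge as well. ∎
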